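# A Superpolynomial Sample Complexity Gap Between Large and Small Learning Rates in Wide Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent risk bounds for deep ReLU networks allow any constant learning rate, but they do not show that a large rate is ever statistically preferable. We prove that it can be, by a superpolynomial factor. We study full-batch gradient descent on the logistic loss at any fixed depth $L\ge2$, with paired Gaussian initialization, a fixed output layer and all hidden layers trained. We construct a generalized XOR distribution on the sphere in $\mathbb R^d$. It is uniform away from the decision boundary, apart from a vanishing mass on a few symmetrically placed points. At every width $m$ above a polynomial in $d$, the learning rate $d^6\sqrt{2m}$ learns this distribution from $d^{20}$ samples. After one step the population logistic risk is at most $\exp(-m^{1/4})$, and it stays so for $\exp(m^{1/4})$ steps. In contrast, suppose $d^{20}\le n\le\exp(d^{1/20})$ and $m\ge n^{C_0}$, where $C_0$ is an absolute constant. Then every constant learning rate up to $\sqrt m/n^{C_0}$ fits the $n$ training examples, yet has test error at least $1/2-o(1)$ at each of its first $e^n$ iterates. Both statements hold with high probability, and the two algorithms differ only in the learning rate.

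## 1 Introduction

Large learning rates are used partly because they often generalize better (Li et al., 2019; Lewkowycz et al., 2020). The theory of large *constant* learning rates has mainly explained a different benefit, faster optimization. Wu et al. (2024) proved acceleration for separable logistic regression and for two-layer networks in the neural tangent kernel (NTK) regime.

Anonymous (2027), the starting point of this paper, extends that analysis to deep ReLU networks and adds population risk bounds for any constant learning rate $\eta$. Their fast statistical rate is obtained at $\eta=\Theta(1)$, and their bounds deteriorate as $\eta$ grows. They ask how the learning rate should be chosen for the best statistical rates under distributional assumptions. Their width condition keeps the network close to its linearization, so it leaves the following question untouched:

> *Can raising the constant learning rate, with everything else unchanged, let a deep ReLU network learn from polynomially many samples a problem on which small learning rates need superpolynomially many?*

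We show that it can, for the architecture, initialization, loss and algorithm of Anonymous (2027). The target is a $k$-fold version of XOR in a two-dimensional subspace. A $1/k$ fraction of the inputs falls on $2k$ fixed points, which we call landmarks. The remaining inputs form the bulk. Our contributions are as follows.

1. **Learning with a large constant learning rate.** Suppose the bulk is symmetric, well spread and separated from the decision boundary. For a range of learning rates of order $\sqrt m$, the first step produces the target classifier with a large margin (Theorem 1). For the uniform bulk, polynomial sample size and width suffice, with exponents independent of $k$ and $L$.

2. **Failure of smaller learning rates.** For the uniform bulk, let $n\le N$ with $d\le N\le\exp(d^{1/20})$ and $\log N=o(k\log d)$. If $m\ge N^{C_0}$, every learning rate up to $\sqrt m/N^{C_0}$ has classification error at least $1/2-o(1)$ for $e^N$ steps (Theorem 2). Early stopping within this budget therefore cannot help.

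3. **A superpolynomial separation at every fixed depth.** For $k\approx d^{1/20}$ and sufficiently wide networks, the large learning rate succeeds with $d^{20}$ samples, while the smaller ones fail with $\exp(d^{1/20})$ (Corollary 1).

The distribution is constructed for the separation, and the exponents are far from optimized. Table 1 compares the result with earlier work.

## 2 Related Work

**Large learning rates.** Following Wu et al. (2024), optimization guarantees for separable logistic regression have been sharpened by Crawshaw & Liu (2026) and Gong & Li (2026), among others. On the statistical side, Li et al. (2019) construct a distribution on which a two-layer network generalizes better with a large, later annealed, learning rate than with a small one. Lu et al. (2024) show a benefit of oscillating SGD in a feature–noise model. We know of no earlier superpolynomial sample complexity gap between two constant learning rates for a deep network.

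**Learning beyond kernels.** Rotation-invariant kernel regression learns only low-degree polynomials from polynomially many samples (Ghorbani et al., 2021). For XOR, the NTK needs order $d^2$ samples (Wei et al., 2019), whereas SGD from a small initialization needs $\widetilde O(d)$ (Glasgow, 2024). Feature learning through one large step is studied by Ba et al. (2022), Damian et al. (2022) and, for three layers, Nichani et al. (2023). These works then fit the output layer in a separate stage. Here there is no second stage, so the large step must itself produce the correct classifier.

Two ingredients of our distribution are borrowed. Mixing a hard uniform component with a component that reveals the relevant directions follows Daniely & Malach (2020); see also Malach et al. (2021). Alternating fans in a hidden plane were used for statistical query lower bounds by Diakonikolas et al. (2020).

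**Table 1: Statistical comparisons involving large steps.**

| Work | Network and training | Conclusion |
|---|---|---|
| Li et al. (2019) | Two layers; noisy updates with annealing | Lower test error than with a small learning rate |
| Daniely & Malach (2020) | Two layers; the first step has its own learning rate and regularization | Exponential separation from linear methods |
| Anonymous (2027) | Deep; constant learning rate | Risk upper bounds that worsen for large $\eta$ |
| This paper | Deep; constant learning rate | $d^{20}$ samples versus more than $\exp(d^{1/20})$, at sufficient width |

## 3 Preliminaries and Problem Setting

**Notation.** The depth $L\ge2$ is fixed. The constants $c,C>0$, and those hidden in $O(\cdot)$, $\lesssim$ and $\gtrsim$, depend only on $L$. We set $\operatorname{sgn}0=0$.

**Setup.** For $x\in\mathbb S^{d-1}$ and $\sigma(z)=\max\{z,0\}$, let
$$h^0(x)=x,\qquad h^l(x)=\sqrt{2/m}\,\sigma\big(W^lh^{l-1}(x)\big),\qquad f_W(x)=a^\top h^L(x).$$
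Here $W^1\in\mathbb R^{m\times d}$ and $W^2,\dots,W^L\in\mathbb R^{m\times m}$. Let $S=\{(x_i,y_i)\}_{i\le n}$ be an i.i.d. sample from $\mathcal D$, and let $\ell(z)=\log(1+e^{-z})$. Define
$$\mathcal L_S(W)=\frac1n\sum_i\ell(y_if_W(x_i)),\qquad \mathcal L(W)=\mathbb E_{\mathcal D}\,\ell(yf_W(x)),\qquad \mathrm{Err}(W)=\mathbb P_{\mathcal D}(yf_W(x)\le0).$$

**Algorithm.** Gradient descent (GD) is $W(t+1)=W(t)-\eta\nabla\mathcal L_S(W(t))$. Gradients are computed by backpropagation with $\sigma'(0)=1$, and $a$ is not trained.

## 4 Main Theoretical Results

### 4.1 Assumptions

**Assumption 1 (Paired initialization).** The width $m$ is even. For $r\le m/2$, we have $a_{r+m/2}=-a_r\in\{\pm1\}$, and row $r+m/2$ of $W^L(0)$ is a copy of row $r$. All other entries of $W(0)$ are independent $\mathcal N(0,1)$ variables, independent of $S$.

Write $x=(x_0,x_P,x')\in\mathbb R\times\mathbb R^2\times\mathbb R^{d-3}$. For $j\in\mathbb Z/2k\mathbb Z$, put
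$$e(\theta)=(\cos\theta,\sin\theta),\qquad e_j=e(j\pi/k),\qquad \phi_j=(j-\tfrac12)\pi/k .$$
The $k$ *boundary lines* $\mathbb Re(\phi_j)$ cut the plane into $2k$ sectors. The target is $y(x)=(-1)^j$ when $x_P$ lies in the sector containing $e_j$. For $k=2$ this is XOR. The map $R$ that rotates $x_P$ by $\pi/k$ flips the label. Define
$$\mathcal X_\gamma=\{x\in\mathbb S^{d-1}:\ |x_0|\le\tfrac12,\ \ x_P\text{ is at distance at least }\gamma\text{ from every boundary line}\}.$$
Thus $\gamma$ is a geometric margin, not an NTK margin.

**Assumption 2 (Data).** The margin $\gamma$ is below a sufficiently small constant depending on $L$. The integer $k$ is even, with $10\le k\le\gamma^{-1/12}$. With probability $1-1/k$, the input is drawn from an $R$-invariant *bulk* distribution $\mathcal D_0$ on $\mathcal X_\gamma$. Otherwise it is uniform on the $2k$ *landmarks*
$$p_j=\big(\sqrt{1-\rho^2},\ \rho e_j,\ 0\big),\qquad \rho=\gamma^3 .$$
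In both cases the label is $y(x)$.

We measure the spread of the bulk by $\nu=(\mathbb E|x\cdot\tilde x|^k)^{1/2}$, where $x,\tilde x\sim\mathcal D_0$ are independent.

**Definition 1 (Uniform instance).** Let $d$ be sufficiently large depending on $L$, and let $k\in[10,d^{1/20}]$ be even. Take $\gamma=d^{-3/5}$, and let $\mathcal D_0$ be uniform on $\mathcal X_\gamma$.

In this instance $\mathcal X_\gamma$ has measure at least $1-k\gamma\sqrt d-2e^{-d/8}\ge1/2$, so $\nu\le2(k/d)^{k/4}$. Since GD and the initialization are equivariant under rotations, all results also hold after an unknown rotation of the inputs.

### 4.2 Large Learning Rates

**Theorem 1 (A large constant learning rate generalizes).** *Suppose Assumptions 1 and 2 hold. Let $\delta\in(0,1)$ and $\eta=\lambda\sqrt{2m}$, where*
$$\gamma^{-10}\le\lambda\le\min\{\gamma^{-k},\gamma^6/\nu\},\qquad n\ge\lambda^2\gamma^{-12}\big(k+\log(1/\delta)\big),\qquad m\ge(\lambda+\log(nd))^{30}. \tag{1}$$
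*With probability at least $1-\delta-e^{-c\sqrt m}$, for every $1\le t\le\exp(m^{1/4})$,*
$$\max\{\mathcal L_S(W(t)),\ \mathcal L(W(t)),\ \mathrm{Err}(W(t))\}\le\exp(-m^{1/4}).$$

### 4.3 Small Learning Rates and the Separation

**Theorem 2 (Smaller learning rates do not generalize).** *There is an absolute constant $C_0$ with the following property. Suppose Assumption 1 holds and $\mathcal D$ is the uniform instance. Let $\max\{n,d\}\le N\le\exp(d^{1/20})$ and $m\ge N^{C_0}$. With probability at least $1-k^{-n}-e^{-c\sqrt d}$, the following hold simultaneously for all $0<\eta\le\sqrt m/N^{C_0}$.*

1. ***Fitting.*** *Some iterate with $t\le N^{12}/\min\{1,\eta\}$ classifies every training example correctly.*
2. ***Test error.*** *For every $1\le t\le e^N/\min\{1,\eta\}$,*
$$\mathrm{Err}(W(t))\ge\frac12-\frac{C\log N}{k\log d}-Cd^{-1/30}.$$

**Corollary 1 (Separation).** *Take the uniform instance with the largest even $k\le d^{1/20}$, under Assumption 1. Let $d^{20}\le n\le\exp(d^{1/20})$ and $m\ge n^{C_0}$. With probability at least $1-e^{-c\sqrt d}$, for all $1\le t\le e^n$:*

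1. *for $\eta=d^6\sqrt{2m}$, both $\mathcal L(W(t))$ and $\mathrm{Err}(W(t))$ are at most $\exp(-m^{1/4})$;*
2. *for every $\eta\le\sqrt m/n^{C_0}$, we have $\mathrm{Err}(W(t))\ge1/2-C/\log d$.*

**Remark 1 (Width and learning rate).** Theorem 2 needs a width polynomial in the sample size. It rules out $d^a$ samples at polynomial width for each fixed $a$, while its full range needs superpolynomial width. The width condition of Anonymous (2027) implies $\eta\lesssim m^{1/8}$. For $m\ge N^{3C_0}$, Theorem 2 therefore covers every learning rate that their analysis admits.

**Remark 2 (Other kernels).** A standard averaging argument shows that the risk in Corollary 1 is also beyond all kernel methods of polynomial norm. Fix a feature map $\psi$ with $\|\psi\|\le1$, and rotate the uniform instance by a Haar random $U$. The bulk density multiplied by $y$ has squared $L^2$ norm at most 2. By (2) below, it has no spherical harmonics of degree less than $k$. Schur orthogonality gives $\mathbb E_U\|\mathbb E_{\mathcal D_0}y\,\psi(Ux)\|^2\le2/\binom dk$. Since $\ell(z)\ge\log2-z/2$, the best predictor of norm at most $B$ has expected bulk risk at least $\log2-B\binom dk^{-1/2}$.

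### 4.4 Proof Technique

The labels cancel all low-degree polynomials. If $P$ has degree less than $k$, its restriction to a circle of rotation is a trigonometric polynomial of degree less than $k$. Hence
$$\sum_j(-1)^jP(R^jx)=0. \tag{2}$$
With a small learning rate, the network stays close to a kernel expansion over the sample. We show that every training example keeps a non-negligible coefficient in this expansion. An anti-concentration argument then shows that the sign of the network agrees, on most inputs, with that of a polynomial of degree $O(\log N/\log d)$. Such a polynomial cannot alternate $2k$ times around a circle.

With a large learning rate, pairing gives an exact formula for the first step. A neuron in the last hidden layer moves by the signed average of the features of the examples that activate it. By (2), the bulk contributes almost nothing. Because the landmarks lie on a small circle, the ones that activate a given neuron typically form an arc, at any depth.

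If the arc has odd length, the neuron's displacement has the same sign on the whole bulk. If it has even length, the labels cancel and the displacement is nearly a linear function of $x_P$. *This linear function vanishes on one of the $k$ boundary lines.* A large step makes it dominate the random initial weights, so the neuron becomes a detector for that line. The detectors enter the output with alternating signs and nearly cancel. We compute their sum in closed form and find that it has the sign of the target and only polynomially small size.

## 5 Conclusion and Future Directions

On an explicit distribution, the constant learning rate alone decides whether a sufficiently wide deep ReLU network learns from polynomially many samples. The successful learning rates lie outside the regime of trajectory bounds based on linearization.

The proof uses the symmetry of the landmarks and the evenness of $k$. Although all hidden layers are trained, only the last one moves appreciably in the successful run. We do not characterize learning rates between the ranges of Theorems 1 and 2. It also remains open whether a gap of this size can arise from many unstable steps, or for distributions without atoms.

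## A Auxiliary Results

Define
$$\kappa(u)=\frac{\sqrt{1-u^2}+(\pi-\arccos u)u}{\pi},\qquad K=\kappa^{\circ(L-1)},\qquad \Theta=K\cdot(\kappa'\circ K).$$
Write $h(x)$ for $h^{L-1}(x)$ at initialization, and set $\Phi_W(x)=\partial f_W(x)/\partial W^L$.

**Lemma 1 (Limiting kernels).**

(a) *$K$ and $\Theta$ are power series with nonnegative coefficients summing to 1. For even $s\ge2$, their coefficients of $u^s$ are $\gtrsim s^{-5/2}$.*

(b) *$K(1-u)=1-u+O(u^{3/2})$ as $u\downarrow0$, and $c\le K,K'\le1$ on $[-1/2,1/2]$.*

(c) *Suppose $r$ unit vectors satisfy $|x_i\cdot x_j|^{s_0}\le1/(2r)$ for $i\ne j$, where $s_0\ge2$. Then the matrices $(K(x_i\cdot x_j))$ and $(\Theta(x_i\cdot x_j))$ have smallest eigenvalue $\gtrsim s_0^{-3/2}$.*

*Proof.* We have $\kappa(0)=1/\pi$, $\kappa'(0)=1/2$, $\kappa(1)=\kappa'(1)=1$ and $\kappa''(u)=1/(\pi\sqrt{1-u^2})$. The binomial series gives (a) for $\kappa$. Coefficientwise, $K\ge2^{2-L}\kappa$ and $\Theta\ge K/2$, which proves (a). Part (b) follows from $\kappa'(u)=1-\arccos(u)/\pi$ by composition.

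For (c), each matrix $((x_i\cdot x_j)^s)$ is positive semidefinite. For $s\ge s_0$ its eigenvalues are at least $1/2$, by diagonal dominance. Sum over even $s\ge s_0$. ∎

By (a), $\Theta(x\cdot\tilde x)=\langle\Phi_\infty(x),\Phi_\infty(\tilde x)\rangle$ for a map $\Phi_\infty$ into the unit sphere of a Hilbert space.

**Lemma 2 (Finite width; cf. Daniely et al., 2016).** *For fixed unit vectors $x,\tilde x$, with probability at least $1-Ce^{-c\sqrt m}$,*
$$|h(x)\cdot h(\tilde x)-K(x\cdot\tilde x)|\lesssim m^{-1/4},\qquad |\langle\Phi_{W(0)}(x),\Phi_{W(0)}(\tilde x)\rangle-\Theta(x\cdot\tilde x)|\lesssim m^{-1/8}.$$

*Proof.* Condition on the outputs $v,\tilde v$ of one layer. The inner product at the next layer is an average of $m$ independent subexponential variables with mean $\|v\|\|\tilde v\|\kappa(v\cdot\tilde v/\|v\|\|\tilde v\|)$. This mean is Lipschitz in the Gram matrix when the norms are near 1. Bernstein's inequality and induction give the first bound.

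The second inner product equals $h(x)\cdot h(\tilde x)$ times twice the fraction of last-layer pairs active on both inputs. Apply Hoeffding's inequality and the $1/2$-Hölder continuity of $\kappa'$. ∎

**Lemma 3 (Carbery & Wright, 2001, Theorem 8).** *Let $g$ be a standard Gaussian vector and $Q$ a nonzero polynomial of degree at most $D$. For $\alpha>0$,*
$$\mathbb P\big(|Q(g)|\le\alpha\|Q\|_{L^2}\big)\le CD\alpha^{1/D},$$
*where $C$ is absolute.*

**Lemma 4 (Funk–Hecke formula).** *Let $Y$ be a homogeneous harmonic polynomial of even degree $s\ge2$, and let $x$ be uniform on the sphere. There is $\Lambda_s\gtrsim s^{-5/2}d^{-s}$ such that $\mathbb E[\Theta(v\cdot x)Y(x)]=\Lambda_sY(v)$ for every unit vector $v$.*

*Proof.* Gaussian integration by parts and harmonicity give
$$\mathbb E[(v\cdot g)^rY(g)]=Y(v)\,\frac{r!}{(r-s)!}\,\mathbb E(v\cdot g)^{r-s}\qquad(r\ge s),$$
and the expectation is zero for $r<s$. Dividing by $\mathbb E\|g\|^{r+s}$ passes to the sphere. Every resulting multiplier of $Y(v)$ is nonnegative. The one for $r=s$ is $s!/(d(d+2)\cdots(d+2s-2))\ge d^{-s}$. Now use Lemma 1(a). ∎

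## B Main Lemmas

### B.1 The First Step with a Large Learning Rate

Define
$$\Psi(z,u)=\sigma(z+u)-\sigma(z-u)=u+\operatorname{sgn}(z)\operatorname{sgn}(u)\min\{|z|,|u|\}. \tag{3}$$
This function is odd and 2-Lipschitz in $u$, and 1-Lipschitz in $z$.

**Lemma 5 (Exact first step).** *Let $w_r$ be row $r$ of $W^L(0)$. Put $z_r(x)=w_r\cdot h(x)$ and $v_r=\frac1n\sum_iy_i\mathbb I\{z_r(x_i)\ge0\}h(x_i)$. If $\eta=\lambda\sqrt{2m}$, then*
$$f_{W(1)}(x)=\sqrt{m/2}\;\widehat F(x),\qquad \widehat F(x)=\frac2m\sum_{r\le m/2}\Psi\big(z_r(x),\lambda\,v_r\cdot h(x)\big).$$

*Proof.* As noted by Anonymous (2027), pairing makes both $f_{W(0)}$ and its gradients in the first $L-1$ layers vanish. Since $\ell'(0)=-1/2$, the first step replaces $w_r$ by $w_r+a_r\lambda v_r$. The two members of a pair share $w_r$ and $v_r$ and have opposite output signs. ∎

For $I\subseteq\mathbb Z/2k\mathbb Z$, define
$$b(I)=\sum_{j\in I}(-1)^j,\qquad \mu(I)=\sum_{j\in I}(-1)^je_j,\qquad \chi(I)=\begin{cases}\operatorname{sgn}b(I),&b(I)\ne0,\\ \operatorname{sgn}(\mu(I)\cdot e_0),&b(I)=0.\end{cases}$$
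We call the empty set and the full set *trivial*. Both have $\chi=0$. For $s\in\mathbb R$ and $w\in\mathbb R^2$, the set $I(s,w)=\{j:s+w\cdot e_j\ge0\}$ is an arc of consecutive indices, possibly trivial.

**Lemma 6 (Balanced arcs).** *Let $k$ be even.*

(a) *If $I$ is a nontrivial arc with $b(I)=0$, then $\mu(I)$ is normal to a boundary line, and $\|\mu(I)\|\ge2/k$.*

(b) *For $w\sim\mathcal N(0,\mathrm{Id}_2)$,*
$$\int_{\mathbb R}\mathbb E\big[w\,\chi(I(s,w))\big]\,ds=\frac2k\tan^2\!\Big(\frac{\pi}{2k}\Big)\,e_0 .$$

*Proof.* Put $\tau=\pi/(2k)$.

(a) Write $I=\{g,\dots,g'-1\}$. Then $b(I)=0$ exactly when $g\equiv g'\pmod 2$. Since $2\cos\tau\,e_j=e(\phi_j)+e(\phi_{j+1})$, the sum defining $\mu(I)$ telescopes:
$$\mu(I)=(-1)^g\,\frac{e(\phi_g)-e(\phi_{g'})}{2\cos\tau}. \tag{4}$$
This vector is orthogonal to $e(\phi_{(g+g')/2})$. Its length is at least $\sin(2\tau)/\cos\tau=2\sin\tau\ge2/k$.

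(b) The reflection $j\mapsto-j$ preserves $\chi$, so the second coordinate of the integral vanishes. Call the first coordinate $J$. Replacing $w$ by $-w$ shifts the arc by $k$, which preserves $b$ because $k$ is even. Arcs with $b\ne0$ therefore contribute zero to $J$.

Write $w=r\,e(\theta)$ and $s=-r\cos\omega$ with $\omega\in(0,\pi)$. Values $|s|>r$ give trivial arcs. The arc has angular endpoints $\alpha=\theta-\omega$ and $\beta=\theta+\omega$, which cover the torus once, up to a null set. We have
$$ds=r\sin\omega\,d\omega,\qquad \mathbb Er^2=2,\qquad d\alpha\,d\beta=2\,d\theta\,d\omega,\qquad 2\cos\theta\sin\omega=\sin\beta-\sin\alpha .$$
Hence
$$J=\frac1{4\pi}\iint(\sin\beta-\sin\alpha)\,\chi\,\mathbb I\{b=0\}\,d\alpha\,d\beta .$$
The arc is $\{g,\dots,g'-1\}$ when $|\alpha-\phi_g|<\tau$ and $|\beta-\phi_{g'}|<\tau$ with $g\ne g'$. It is trivial when $g=g'$. Integrating over these squares and using (4) gives
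$$J=\frac{\tau\sin\tau}{\pi}\sum_{g\equiv g'\ (\mathrm{mod}\ 2)}(-1)^g\operatorname{sgn}(\cos\phi_g-\cos\phi_{g'})\,(\sin\phi_{g'}-\sin\phi_g).$$

For each $i\in\{1,\dots,k\}$, each parity class contains exactly one of $g=i$ and $g=1-i$. In both cases $\cos\phi_g=\cos\phi_i$ and $(-1)^g\sin\phi_g=(-1)^i\sin\phi_i$. Since $\cos\phi_i$ decreases in $i$, each class contributes
$$\sum_{i,i'}\operatorname{sgn}(i'-i)\big((-1)^{i'}\sin\phi_{i'}-(-1)^i\sin\phi_i\big)=2\sum_{i=1}^k(-1)^i(2i-k-1)\sin\phi_i .$$
For even $k$, multiplying by $2\cos u$ and telescoping shows that
$$\sum_{i=1}^k(-1)^i\sin\big((2i-k-1)u\big)=\frac{\sin ku}{\cos u}.$$
Differentiate at $u=\tau$, and use $\cos((2i-k-1)\tau)=\sin\phi_i$ and $k\tau=\pi/2$. This yields
$$\sum_{i=1}^k(-1)^i(2i-k-1)\sin\phi_i=\frac{\sin\tau}{\cos^2\tau}.$$
Therefore $J=(4\tau/\pi)\tan^2\tau$, as claimed. ∎

Let $Z$ be the centered Gaussian process on the sphere with covariance $K(x\cdot\tilde x)$. Define
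$$I_Z=\{j:Z(p_j)\ge0\},\qquad u_I(x)=\frac1{2k^2}\sum_{j\in I}(-1)^jK(p_j\cdot x),\qquad F_\lambda(x)=\mathbb E\,\Psi\big(Z(x),\lambda u_{I_Z}(x)\big).$$

**Lemma 7 (Margin of the limiting predictor).** *Suppose Assumption 2 holds and $\gamma^{-10}\le\lambda\le\gamma^{-k}$. Then $y(x)F_\lambda(x)\ge2\gamma^5$ at every landmark and every $x\in\mathcal X_\gamma$.*

*Proof.* Since $F_\lambda(Rx)=-F_\lambda(x)$, we may assume that $x_P$ lies in the sector of $e_0$. Write $u_{\rm all}$ for $u_I$ with $I$ the full set. Each landmark is active with probability $1/2$, so $\mathbb Eu_{I_Z}=u_{\rm all}/2$.

*Landmarks.* Distinct landmarks satisfy $0\le p_i\cdot p_j\le1-2\rho^2/k^2$, so Lemma 1(c) applies with $s_0=k^3/\rho^2$. The matrix $(K(p_i\cdot p_j))$ is circulant, so $((-1)^j)_j$ is an eigenvector. Hence $u_{\rm all}(p_0)\gtrsim\rho^3k^{-13/2}$. By (3),
$$F_\lambda(p_0)\ge c\gamma^{-1}k^{-13/2}-1\ge1 .$$

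From now on, let $x\in\mathcal X_\gamma$.

*Step 1: reduction to arcs.* By Lemma 1(b),
$$K(p_i\cdot p_j)=1-\rho^2+\rho^2e_i\cdot e_j+O(\rho^3).$$
The Fourier modes of a circulant Gaussian vector are independent. Separating the modes of frequency 0 and 1 gives
$$Z(p_j)=\sigma_0\zeta+\rho\sigma_1\,w\cdot e_j+r_j,\qquad \rho\sigma_1w=\frac1k\sum_jZ(p_j)e_j .$$
Here $\zeta\sim\mathcal N(0,1)$, $w\sim\mathcal N(0,\mathrm{Id}_2)$ and the vector $(r_j)$ are independent. Moreover,
$$\sigma_0^2=1-\rho^2+O(\rho^3),\qquad \sigma_1^2=1+O(\rho),\qquad \operatorname{Var}r_j=1-\sigma_0^2-\rho^2\sigma_1^2=O(\rho^3).$$
Let $I'=I(\sigma_0\zeta/(\rho\sigma_1),w)$. Given $w$ and $(r_j)$, the event $I_Z\ne I'$ confines $\zeta$ to a set of length at most $\sum_j|r_j|/\sigma_0$. Condition also on the component of $Z(x)$ independent of $\zeta$, integrate over $\zeta$, and apply Cauchy–Schwarz. This gives
$$\mathbb E\big[|Z(x)|\,\mathbb I\{I_Z\ne I'\}\big]\lesssim k\rho^{3/2}. \tag{5}$$

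*Step 2: the step dominates the initialization.* Expand $K$ around $\sqrt{1-\rho^2}\,x_0\in[-1/2,1/2]$. Since $|K|\le1$ on the unit disc, its $s$th Taylor coefficient there is at most $2^s$ in absolute value. Thus
$$K(p_j\cdot x)=K_0+K_1\rho\,e_j\cdot x_P+O(\rho^2),\qquad K_0,K_1\in[c,1]. \tag{6}$$
By (2), the terms of degree less than $k$ cancel in $u_{\rm all}(x)$. Hence $\lambda|u_{\rm all}(x)|\le\lambda(2\rho)^k\le\gamma^{10}$.

For a nontrivial arc $I$, (6) gives
$$2k^2u_I(x)=K_0b(I)+K_1\rho\,\mu(I)\cdot x_P+O(k\rho^2).$$
If $b(I)\ne0$, the first term dominates. If $b(I)=0$, Lemma 6(a) shows that $|\mu(I)\cdot x_P|\ge2\gamma/k$. It also shows that $\mu(I)\cdot x_P$ has the sign of $\mu(I)\cdot e_0$, because no boundary line separates $x_P$ from $e_0$. In both cases,
$$\operatorname{sgn}u_I(x)=\chi(I),\qquad \lambda|u_I(x)|\gtrsim\lambda\rho\gamma/k^3\ge\gamma^{-5}.$$
Combining this with (3), (5) and the Gaussian tail bound for $Z(x)$, we obtain
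$$F_\lambda(x)=\mathbb E[Z(x)\chi(I')]+O(k\rho^{3/2}).$$

*Step 3: the main term.* We have $\sum_je_j=0$ and $\sum_je_je_j^\top=k\,\mathrm{Id}_2$. So (6) gives $\mathbb E[Z(x)w]=K_1x_P+O(\rho)$, and
$$\mathbb E[Z(x)\mid\zeta,w]=O(1)\,\zeta+\big(K_1x_P+O(\rho)\big)\cdot w .$$
Now $\chi(I')=0$ unless $|\zeta|\lesssim\rho\|w\|$. The term in $\zeta$ and the $O(\rho)$ correction therefore contribute $O(\rho^2)$. Replacing the density of $\zeta$ by $(2\pi)^{-1/2}$ costs $O(\rho^3)$. After the substitution $s=\sigma_0\zeta/(\rho\sigma_1)$, Lemma 6(b) yields
$$F_\lambda(x)=\frac{K_1\rho}{\sqrt{2\pi}}\cdot\frac2k\tan^2\!\Big(\frac\pi{2k}\Big)\,e_0\cdot x_P+O(k\rho^{3/2}).$$
Finally, $e_0\cdot x_P\ge\gamma$ and $k^4\gamma^{1/2}\le\gamma^{1/6}$. Therefore
$$F_\lambda(x)\ge\gamma^4k^{-3}\big(c-Ck^4\gamma^{1/2}\big)\ge2\gamma^5 .\qquad∎$$

### B.2 Trajectories with Smaller Learning Rates

We work in the setting of Theorem 2, with $C_0=5000$ and $\varepsilon=N^{-602}$. Thus $m\ge\varepsilon^{-8}$. Since $N\ge d$ is large, a factor of $N$ absorbs any constant.

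Call an input $x$ *regular* if two conditions hold:

- The second bound of Lemma 2 holds for every pair $(x_i,x)$.
- At most $3\varepsilon^2m$ coordinates of $W^L(0)h(x)$ lie in $[-\varepsilon^2,\varepsilon^2]$.

By Lemma 2 and Hoeffding's inequality, a fixed $x$ is irregular with probability at most $Cne^{-c\sqrt m}$. Let $\mathcal E$ be the event on which all of the following hold:

- $\|W^l(0)\|_2\le C\sqrt m$ for every $l$.
- All training inputs are regular, and the irregular inputs have $\mathcal D_0$-measure at most $1/d$.
- The sample contains a bulk input, and each bulk input has inner product at most $d^{-1/4}$ in absolute value with every other training input.

Gaussian matrix norm bounds, Markov's inequality and spherical concentration give $\mathbb P(\mathcal E)\ge1-k^{-n}-e^{-c\sqrt d}$. The event $\mathcal E$ does not depend on $\eta$.

Define
$$g_i(t)=|\ell'(y_if_{W(t)}(x_i))|,\qquad c_i(t)=\frac{\eta y_i}{n}\sum_{s<t}g_i(s),\qquad \Gamma_t=\sum_i|c_i(t)|,\qquad G_t(x)=\sum_ic_i(t)\Theta(x_i\cdot x).$$

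**Lemma 8 (Linearization).** *On $\mathcal E$, if $\Gamma_t\le\varepsilon^3\sqrt m$, then $|f_{W(t)}(x)-G_t(x)|\lesssim\varepsilon\Gamma_t$ for every regular $x$.*

*Proof.* On the ball $\|W-W(0)\|_F\le\sqrt m$, all layers have operator norm $O(\sqrt m)$. Hence $\|\nabla f_W(x)\|_F\lesssim1$ there, and $h^{L-1}(x)$ differs from $h(x)$ by $O(\|W-W(0)\|_F/\sqrt m)$. By induction, $\|W(s)-W(0)\|_F\lesssim\Gamma_s$ for $s\le t$.

Suppose $\|W-W(0)\|_F\lesssim\varepsilon^3\sqrt m$. The vector of last-layer preactivations then moves by $O(\varepsilon^3\sqrt m)$, so $O(\varepsilon^2m)$ of its coordinates move by more than $\varepsilon^2$. For regular $x$, at most $O(\varepsilon^2m)$ last-layer gates change. It follows that $\|\Phi_W(x)-\Phi_{W(0)}(x)\|_F\lesssim\varepsilon$. Summing the updates gives
$$\Big\|W^L(t)-W^L(0)-\sum_ic_i(t)\Phi_{W(0)}(x_i)\Big\|_F\lesssim\varepsilon\Gamma_t .$$
By pairing, the output is zero whenever the last hidden layer equals $W^L(0)$, whatever the lower layers are. Keep the lower layers at time $t$, and integrate along the segment from $W^L(0)$ to $W^L(t)$:
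$$f_{W(t)}(x)=\langle\Phi_{W(0)}(x),W^L(t)-W^L(0)\rangle+O(\varepsilon\Gamma_t).$$
Combine the two displays with regularity and $m^{-1/8}\le\varepsilon$. ∎

**Lemma 9 (Every example keeps its weight).** *On $\mathcal E$, for $1\le t\le e^N/\min\{1,\eta\}$,*
$$\Gamma_t\le N^{10}(1+\eta)\le\varepsilon^3\sqrt m,\qquad \min_i|c_i(t)|\ge N^{-12}\Gamma_t .$$

*Proof.* The inequality $N^{10}(1+\eta)\le\varepsilon^3\sqrt m$ follows from the choice of $C_0$. Put $V_t=\sum_ic_i(t)\Phi_\infty(x_i)$. Since $\rho^2/k^2\ge N^{-3.7}$, Lemma 1(c) applies to the distinct training inputs with $s_0=N^4$. Repeated inputs have coefficients of the same sign. Hence $\|V_t\|^2\ge N^{-8}\Gamma_t^2$.

Assume the bound on $\Gamma_s$ for all $s<t$, so that Lemma 8 applies at those times. For $B=N+\eta$ and every $z\in\mathbb R$,
$$z|\ell'(z)|\le B|\ell'(z)|+e^{-B}.$$
Also $\|V_{s+1}-V_s\|\le\Gamma_{s+1}-\Gamma_s\le\eta$. Expanding the square gives
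$$\|V_{s+1}\|^2-\|V_s\|^2\le(2B+\eta+C\varepsilon\Gamma_s)(\Gamma_{s+1}-\Gamma_s)+2\eta e^{-B}.$$
Sum over $s<t$ and use $\eta te^{-B}\le1$:
$$N^{-8}\Gamma_t^2\le(2N+3\eta)\Gamma_t+C\varepsilon\Gamma_t^2+2 .$$
This implies $\Gamma_t\le N^{10}(1+\eta)$ and closes the induction.

The first step gives $|c_i(t)|\ge\eta/(2n)$. While $\Gamma_s\le1$, all training outputs are at most 2 in absolute value, so $g_i(s)\ge1/9$. Hence also $|c_i(t)|\ge\min\{\Gamma_t,1\}/(9n)$. These two bounds and the bound on $\Gamma_t$ prove the last claim. ∎

**Lemma 10 (Kernel expansions have low-degree signs).** *On $\mathcal E$, let $G(x)=\sum_ic_i\Theta(x_i\cdot x)$, where $\sum_i|c_i|=1$ and $\min_i|c_i|\ge N^{-12}$. There is a polynomial $P$ of degree at most $D\lesssim\log N/\log d$ such that*
$$|G(x)|\ge N^{-601}\qquad\text{and}\qquad\operatorname{sgn}G(x)=\operatorname{sgn}P(x)$$
*outside a set of uniform measure $O(d^{-1/30})$.*

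*Proof.* *Step 1: a lower bound in $L^2$.* Let $x_1$ be a bulk input. A random choice shows that there is a unit vector $v\perp x_1$ with $|v\cdot x_i|\le d^{-1/4}$ for all $i$. Let $s$ be the smallest even integer with $d^{s/5}\ge2N^{12}$, and put
$$Y(x)=\operatorname{Re}\,\big(x_1\cdot x+\sqrt{-1}\,v\cdot x\big)^s .$$
This polynomial is harmonic and bounded by 1 on the sphere. It satisfies $Y(x_1)=1$ and $|Y(x_i)|\le d^{-s/5}$ for $i\ne1$. Since $d^s\le32N^{62}$, Lemma 4 gives
$$\|G\|_{L^2}\ge|\mathbb E[GY]|=\Lambda_s\Big|\sum_ic_iY(x_i)\Big|\ge\tfrac12\Lambda_sN^{-12}\ge N^{-75}.$$

*Step 2: anti-concentration.* Let $D$ be the smallest integer with $d^{D/40}\ge4N^{75}$. Then $d^{-D/5}\ge N^{-601}$.

Write $x=g/\|g\|$ with $g$ standard Gaussian. Put $\alpha_i=x_i\cdot g/\sqrt d$ and $\beta=\|g\|^2/d-1$, so that $x_i\cdot x=\alpha_i/\sqrt{1+\beta}$. The function $\Theta(\alpha/\sqrt{1+\beta})$ is holomorphic and bounded by 1 for $|\alpha|,|\beta|\le1/2$. Replacing it by its Taylor polynomial of total order less than $D$ turns $G$ into a polynomial $Q(g)$ of degree at most $2D$.

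Outside an event of probability $CNe^{-c\sqrt d}$, all $|\alpha_i|$ and $|\beta|$ are at most $d^{-1/4}$. In that case, Cauchy's estimates give
$$|G-Q|\le\sum_{r\ge D}(r+1)(2d^{-1/4})^r\le d^{-D/5}.$$
Since $|G|\le1$ and $\log N\le d^{1/20}$, Step 1 implies $\|Q\|_{L^2}\ge N^{-75}/2$. Off the exceptional event, $|G|\le d^{-D/5}$ therefore forces
$$|Q|\le2d^{-D/5}\le d^{-7D/40}\|Q\|_{L^2}.$$
By Lemma 3, this has probability $O(Dd^{-7/80})=O(d^{-1/30})$.

*Step 3: truncation.* Obtain $P$ from $G$ by truncating the series of $\Theta$ below degree $D$. Outside a set of measure $2Ne^{-\sqrt d/2}$, all $|x_i\cdot x|$ are at most $d^{-1/4}$, and then $|G-P|\le d^{-D/4}$. If also $|G|>d^{-D/5}$, the signs of $G$ and $P$ agree. ∎

## C Proofs of the Main Results

### C.1 Proof of Theorem 1

*Sampling error.* By (2) and the $R$-invariance of the bulk, the terms of $\Theta$ of degree less than $k$ contribute nothing to $\mathbb E[y\tilde y\,\Theta(x\cdot\tilde x)]$ for independent bulk examples. Lemma 1(a) then gives $\|\mathbb E_{\mathcal D_0}y\Phi_\infty(x)\|\le\nu$.

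Let $\hat q_j$ be the fraction of the sample located at $p_j$, and define
$$\Delta=\sum_j\Big|\hat q_j-\frac1{2k^2}\Big|+\Big\|\frac1n\sum_{i\text{ bulk}}y_i\Phi_\infty(x_i)\Big\| .$$
Its expectation is at most $\nu+C\sqrt{k/n}$, and changing one example changes it by at most $4/n$. By McDiarmid's inequality and (1), $\lambda\Delta\lesssim\gamma^6$ with probability at least $1-\delta$. Fix such a sample.

*Finite width.* Fix $x$, either a landmark or a point of $\mathcal X_\gamma$. Apply Lemma 2 to all pairs among $x$, the landmarks and the training inputs. Let $v_r^{\rm b}$ be the contribution of the bulk examples to $v_r$. Then
$$\frac2m\sum_{r\le m/2}\|v_r^{\rm b}\|^2=\frac12\Big\|\frac1n\sum_{i\text{ bulk}}y_i\Phi_{W(0)}(x_i)\Big\|_F^2\le\Delta^2+Cm^{-1/8}.$$
With $I_r=\{j:z_r(p_j)\ge0\}$, the landmark contribution to $v_r\cdot h(x)$ is $u_{I_r}(x)+O(\Delta+m^{-1/4})$. Since $\Psi$ is Lipschitz,
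$$\widehat F(x)=\frac2m\sum_{r\le m/2}\Psi\big(z_r(x),\lambda u_{I_r}(x)\big)+O(\lambda\Delta+\lambda m^{-1/16}).$$
Given the lower layers, these summands are i.i.d. and bounded by $2\lambda$. By Hoeffding's inequality, their average is within $\lambda m^{-1/4}$ of its mean, except with probability $2e^{-c\sqrt m}$.

It remains to compare this mean with $F_\lambda(x)$. The Gaussian vectors $(z_r(x),(z_r(p_j))_j)$ and $(Z(x),(Z(p_j))_j)$ have covariances that differ by $O(km^{-1/4})$ in operator norm. Couple them through their covariance square roots, using $\|A^{1/2}-B^{1/2}\|_2\le\|A-B\|_2^{1/2}$. Corresponding coordinates are then jointly Gaussian and differ by $O(\sqrt k\,m^{-1/8})$ in $L^2$. Their signs differ with probability of the same order. So the mean is $F_\lambda(x)+O(\lambda k^{3/2}m^{-1/8})$.

By (1), all these errors sum to $O(\gamma^6)$. Lemmas 5 and 7, with $\gamma^5\ge m^{-1/60}$, give
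$$y(x)f_{W(1)}(x)\ge\sqrt{m/2}\,\gamma^5\ge m^{1/3}+1. \tag{7}$$
For fixed $x$, this fails with probability at most $C(n+k)^2e^{-c\sqrt m}$. Since $\log n\le m^{1/30}$, a union bound and Markov's inequality give an event of probability at least $1-e^{-c\sqrt m}$ with two properties. Inequality (7) holds at every training input, and it holds outside a set of $\mathcal D$-measure $e^{-c\sqrt m}$.

*Later iterates.* With probability at least $1-e^{-m}$, we have $\|W(0)\|_F\lesssim md$. On the preceding event, $\|W(1)-W(0)\|_F\le2\lambda\sqrt m$. Thus, on the unit ball around $W(1)$, the output, its backpropagation gradient and its Lipschitz constant in $W$ are all at most $M=(md)^C$, uniformly over the sphere. By (1), $\log(\eta M^2)\lesssim m^{1/30}$.

While $\|W(t)-W(1)\|_F\le1/M$, the margins in (7) remain at least $m^{1/3}$. The next step then has length at most $\eta Me^{-m^{1/3}}$. The sum of $\exp(m^{1/4})$ such lengths is less than $1/M$. By induction, all iterates with $1\le t\le\exp(m^{1/4})$ remain in this ball. For these iterates,
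$$\mathcal L_S\le e^{-m^{1/3}},\qquad \mathrm{Err}\le e^{-c\sqrt m},\qquad \mathcal L\le e^{-m^{1/3}}+(1+M)e^{-c\sqrt m}.$$
Each bound is at most $\exp(-m^{1/4})$. ∎

### C.2 Proof of Theorem 2

Work on $\mathcal E$.

*Fitting.* Take $t=\lceil N^{12}/\min\{1,\eta\}\rceil$. By Lemma 9, some $s<t$ satisfies
$$\frac1n\sum_ig_i(s)\le\frac{\Gamma_t}{\eta t}\le\frac2{N^2}<\frac1{2n}.$$
At that time every $g_i(s)<1/2$, so every training margin is positive.

*Test error.* Fix $t$ in the stated range. By Lemma 9, Lemma 10 applies to $G_t/\Gamma_t$ and produces a polynomial $P$ of degree at most $D$. The relative error in Lemma 8 is $C\varepsilon<N^{-601}$, and $\mathcal D_0$ has density at most 2 with respect to the uniform measure. Hence $f_{W(t)}$ and $P$ have the same nonzero sign outside a set of $\mathcal D_0$-measure $O(d^{-1/30})$.

Consider an orbit $\{R^jx\}_j$ in $\mathcal X_\gamma$. Its $2k$ points lie on a circle and have alternating labels. On this circle, $P$ is a trigonometric polynomial of degree at most $D$. It either vanishes identically or has at most $2D$ zeros. Whenever $yP>0$ at two neighboring points of the orbit, $P$ has a zero between them. Counting over the $2k$ neighboring pairs shows that $yP>0$ at no more than $k+D$ points.

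By $R$-invariance, $\mathbb P_{\mathcal D_0}(yP>0)\le1/2+D/(2k)$. Therefore
$$\mathbb P_{\mathcal D}\big(yf_{W(t)}(x)<0\big)\ge\Big(1-\frac1k\Big)\Big(\frac12-\frac D{2k}-Cd^{-1/30}\Big).$$
Since $D\lesssim\log N/\log d$ and $N\ge d$, the claimed bound follows. ∎

### C.3 Proof of Corollary 1

For the first claim, apply Theorem 1 with $\lambda=\gamma^{-10}=d^6$ and $\delta=e^{-\sqrt d}$. For large $d$,
$$\lambda\nu\le2d^6(k/d)^{k/4}\le\gamma^6,\qquad \lambda^2\gamma^{-12}(k+\sqrt d)=d^{19.2}(k+\sqrt d)\le d^{20}.$$
The condition $m\ge n^{C_0}$ implies both the width requirement in (1) and $\exp(m^{1/4})\ge e^n$.

For the second claim, apply Theorem 2 with $N=n$. Since $\log n\le d^{1/20}\le2k$, its error bound is at least $1/2-C/\log d$. A union bound completes the proof. ∎
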